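# Sampling Thresholds for Rumor Centrality on Geometric Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rumor spreads with exponential delays from the root of a geometric tree, and each infected node reports with probability $p$. The root has degree $d^*$, and within each of its branches every sphere of radius $r$ has between $br^a$ and $cr^a$ nodes. Karamchandani and Franceschetti stated that if $d^*>c/b+1$, then for every $p>0$ the rumor center of the subtree spanned by the reports is the root with probability tending to one. We show that this is false for every $a>0$ and every $p<1$, and we determine what replaces it. The estimator succeeds whenever $p$ exceeds $\rho=c/(b(d^*-1))$. For every $p<\rho$ and all large $d^*$, there is a tree with this value of $\rho$ on which its error grows linearly in time. For large $c/b$, the root degree needed to guarantee success is of order $(c/b)\min\{1/p,(c/b)^{1/(a+1)}\}$. Success need not be monotone in $p$. The lower bounds concern this estimator: the median of the reports succeeds under the original hypothesis.**

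## I. Introduction

Suppose that a rumor has been spreading on a tree for a long time, and that a random sample of the infected nodes comes forward. Every node on a path between two of them must also be infected. It is therefore natural to fill in these paths and to look for the source as though the resulting subtree were the whole outbreak. We ask when this procedure can be trusted.

Shah and Zaman [1] introduced the *rumor centrality estimator* for fully observed outbreaks. One class they studied is that of *geometric trees*, whose branches have spheres of size between $br^a$ and $cr^a$ for some $a>0$. If the rumor starts at the root and the root has degree $d^*>c/b+1$, the estimator is correct with probability tending to one [1], [2]. Karamchandani and Franceschetti [3] let each node report with probability $p$ and applied the estimator to the filled-in subtree. Their guarantee for regular trees requires $p$ to exceed a threshold. For geometric trees, [3, Theorem IV.2] states that the full-observation result holds for every $p>0$. They leave converse results as future work.

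We show that geometric trees do have a threshold, so that [3, Theorem IV.2] is false as stated. Write $\kappa=c/b$. For a source at the root and exponential delays, we prove the following about the estimator of [3].

1. It succeeds if $p>\kappa/(d^*-1)$. For any prescribed value of this ratio, any smaller $p$ and all large $d^*$, there is a geometric tree on which the estimate at time $t$ is at distance of order $t$ from the source (Theorem III.1).
2. For large $\kappa$, the degree that guarantees success is $\kappa\min\{1/p,\kappa^{1/(a+1)}\}$, up to factors depending only on $a$. A guarantee for all $p>0$ thus needs degree of order $\kappa^{(a+2)/(a+1)}$ in place of $\kappa$. At that degree $p$ may even tend to zero, provided the number of reports diverges (Theorem IV.1).
3. There is a geometric tree on which it succeeds for large $p$, fails at an intermediate $p$, and succeeds again for small $p$ (Corollary IV.3).

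The cause is that filling in treats different shapes unequally. It recovers a fraction $p$ of a large star but nearly all of a long path. The main work is to realize this bias inside trees that obey the growth condition at every node and every radius, with no loss in the constants. Our construction uses edge substitution, which Benjamini and Schramm [4, Section 3.3] used to obtain trees with uniformly polynomial balls; see [5] for other growth rates. We need to control spheres, and we choose a substitution that equidistributes distances exactly.

Other work on partial observation studies the Jordan center and most likely infection paths [6], [7]. For fully observed regular trees, confidence sets were constructed in [8] and sharpened in [9]. An example in [8] defeats rumor centrality under full observation by joining trees with different exponential growth rates. In our counterexamples to [3], full observation succeeds and sampling alone causes the error. We know of no earlier correction of, or converse to, [3, Theorem IV.2]. The result of [3] on regular trees is not affected.

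Section II gives the model and the basic construction. Sections III and IV treat the thresholds on the sampling probability and on the source degree. Section V concludes.

## II. Problem setup and notation

Fix $a>0$ and put $D=a+1$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive factors that depend only on $a$. We write *whp* for "with probability tending to one."

### A. Rumor Spread Model

A *branch* is an infinite rooted tree $T$. The depth of a node is its distance from the root of $T$, and every node counts as its own descendant. Let $n_T(v,r)$ be the number of nodes of $T$ at distance exactly $r$ from $v$.

**Definition II.1** ([1], [3]). A branch $T$ is *$(b,c)$-geometric* if
$$br^a\le n_T(v,r)\le cr^a\quad\text{for all } v\in T \text{ and all integers } r\ge1 .$$
A *geometric tree* with parameters $a,b,c$ consists of a node $v^*$ joined to the roots of $d^*$ such branches $T_1,\dots,T_{d^*}$. We assume $d^*\ge3$.

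In such a branch, the number $V(R)$ of nodes of depth at most $R$ satisfies
$$(b-o(1))R^D/D\le V(R)\le(c+o(1))R^D/D. \tag{1}$$

The rumor starts at $v^*$ at time $0$ and follows the Susceptible-Infected model, with independent exponential edge delays of mean one. A node of depth $r$ is infected after a sum of $r+1$ delays. Fix $\eta\in(0,1)$. By the Chernoff bound and a union bound over polynomially many nodes, whp at time $t$ all nodes of depth at most $(1-\eta)t$ are infected and no node of depth $\lfloor(1+\eta)t\rfloor$, hence no deeper node, is infected.

### B. Rumor Centrality Estimator under Sampling

Mark each node independently with probability $p\in(0,1]$, independently of the delays. A *report* is a marked infected node. The *reported subgraph* is the smallest subtree containing all reports, and $T_i^p(t)$ is the number of its nodes in $T_i$ at time $t$. The estimator of [3] returns a *rumor center* of this subtree, that is, a node of maximum rumor centrality. We use only the following property [1, Proposition 1].

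**Proposition II.2.** *In a tree with $N$ nodes, deleting a rumor center leaves components of size at most $N/2$. If deleting $v$ leaves components of size less than $N/2$, then $v$ is the unique rumor center.*

We say that the estimator *succeeds* if whp $v^*$ is the unique rumor center as $t\to\infty$. It *fails linearly* if, for some $\delta>0$, whp every rumor center is at distance at least $\delta t$ from $v^*$.

In a given branch, let $Z(R)$ be the number of marked nodes of depth at most $R$, and let $Y(R)$ be the number of nodes that have one of them as a descendant. If $pt^D\to\infty$, then whp every branch contains a report, and the reported subgraph is the union of the paths from $v^*$ to the reports. Hence, for each fixed $\eta\in(0,1)$, whp
$$Y_{T_i}((1-\eta)t)\le T_i^p(t)\le Y_{T_i}((1+\eta)t)\quad\text{for all } i. \tag{2}$$

For fixed $p$, a branch has *weight at most $y$* if, for every $\epsilon>0$, whp $Y(R)\le(y+\epsilon)R^D/D$ as $R\to\infty$. *Weight at least $y$* is defined likewise. A branch is *funneled* if there is a constant $Q$ such that, for every $j\ge0$, all nodes of depth greater than $Q2^j$ have the same ancestor at depth $2^j$.

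**Proposition II.3.** *Consider a geometric tree and a fixed $p$.*

*(a) If all branches have weight at least $y_-$ and at most $y_+$, where $y_+<(d^*-1)y_-$, then the estimator succeeds.*

*(b) If $T_1$ is funneled and has weight at least $y_1$, and the other branches have weight at most $y_2$, where $y_1>(d^*-1)y_2$, then the estimator fails linearly.*

*Proof.* By (2), the weight bounds apply to $T_i^p(t)$ with $R=t$. In case (a), whp each $T_i^p(t)$ is less than the sum of the others, and Proposition II.2 applies.

In case (b), choose $j$ with $\delta t\le2^j<2\delta t$, and let $z$ be the common ancestor at depth $2^j$ in $T_1$. At most $V(2Q\delta t)$ nodes of $T_1$ are not descendants of $z$. Take $\delta$ so small that $y_1-2c(2Q\delta)^D>(d^*-1)y_2$. By (1), whp the descendants of $z$ make up more than half of the reported subgraph. They form a connected set, so they include every rumor center. ∎

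### C. A Family of Geometric Branches

Call a sequence $1=w_0\le w_1\le\cdots$ of powers of two *admissible* if $w_{j+1}\le2^{a+2}w_j$ for all $j\ge1$. The value of $w_1$ is unrestricted.

We define finite trees $S_j$, each with two distinguished leaves called *poles*. The tree $S_0$ is an edge. A *pair* is two copies of $S_j$ joined in series, that is, sharing one pole. To obtain $S_{j+1}$, take one pair, whose outer poles become the poles of $S_{j+1}$. At its middle node, attach $w_{j+1}/w_j-1$ further pairs, each by an outer pole.

By induction, $S_j$ has $2^jw_j$ edges, its poles are at distance $2^j$, and an automorphism exchanges them. Every node is at distance less than $2^{j+1}$ from each pole. For $r\ge1$, let $q_j(r)$ count the nodes at distance $r$ from a given pole, and put $q_j(r)=0$ for $r\le0$. Then
$$\sum_{k\in\mathbb Z}q_j(r+k2^j)=w_j\quad\text{for every integer } r. \tag{3}$$
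This is clear for $j=0$. If it holds for $j$, then the distance profile $q_j(r)+q_j(r-2^j)$ of a pair sums to $w_j$ over each residue class modulo $2^{j+1}$. The profile $q_{j+1}$ is a sum of $w_{j+1}/w_j$ translates of this one, which gives (3) for $j+1$.

A *$j$-chain* is a one-way infinite sequence of copies of $S_j$ joined in series.

**Lemma II.4.** *If $v$ lies in the first copy of a $j$-chain and $r\ge3\cdot2^j$, then the chain has at least $w_j$ nodes at distance $r$ from $v$.*

*Proof.* Let $e<2^{j+1}$ be the distance from $v$ to the second copy. The copies from the second onward contribute $\sum_{k\ge0}q_j(r-e-k2^j)$ nodes. Since $r-e>2^j$, the terms with $k<0$ would vanish, so the sum equals $w_j$ by (3). ∎

Identify $S_j$ with the copy in $S_{j+1}$ that contains the first pole. Let $\mathcal T(w)=\bigcup_jS_j$, rooted at that pole. From each node there is exactly one infinite ray. The ray $z_0,z_1,\dots$ from the root is the *spine*. Every node outside $S_j$ descends from $z_{2^j}$, so $\mathcal T(w)$ is funneled.

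For each $j$, the edges are partitioned into copies of $S_j$ that meet only at poles. We call them *$j$-cells*. Those with poles $z_{k2^j}$ and $z_{(k+1)2^j}$ are the *spine $j$-cells*. The $j$-cells along any ray form a $j$-chain.

**Lemma II.5.** *Let $w$ be admissible and $v\in\mathcal T(w)$.*

*(a) If $r\ge3\cdot2^j$, then $n(v,r)\ge w_j$.*

*(b) If $j\ge1$ and $1\le r\le2^j$, then $n(v,r)\lesssim w_0+\dots+w_j$, and the ball of radius $r$ about $v$ has $\lesssim2^jw_j$ nodes.*

*In particular, if $\beta2^{aj}\le w_j\le2\gamma2^{aj}$ for all $j$, then $\mathcal T(w)$ is $(6^{-a}\beta,\,C_0\gamma)$-geometric, where $C_0\ge1$ depends only on $a$.*

*Proof.* Part (a) follows from Lemma II.4. For (b), choose nested cells $\sigma_0\subset\dots\subset\sigma_j$ containing $v$, where $\sigma_i$ is an $i$-cell. Charge each node at distance $r$ to the last edge of its path from $v$. Paths from $v$ enter any $i$-cell other than $\sigma_i$ through one fixed pole, so by (3) that cell receives at most $w_i$ charges. As $\sigma_{i+1}$ consists of $2w_{i+1}/w_i$ cells of order $i$, the edges of $\sigma_{i+1}\setminus\sigma_i$ receive at most $2w_{i+1}$ charges. The edge $\sigma_0$ receives at most one.

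The rest of the ball lies in the $j$-cells that share a pole with $\sigma_j$. A node belongs to at most $1+\sup_{i\ge j}w_{i+1}/w_i\lesssim1$ cells of order $j$. Both bounds in (b) follow.

For the last claim, use (b) with the least $j\ge1$ such that $2^j\ge r$, and use (a) with $3\cdot2^j\le r<6\cdot2^j$. For $r\le2$, use $n(v,r)\ge1=w_0\ge\beta$ instead of (a). ∎

We write $U$ for $\mathcal T(w)$ with $w_j=2^{\lceil aj\rceil}$. It is $(6^{-a},C_0)$-geometric.

## III. Threshold on the sampling probability

The hypothesis $d^*>c/b+1$ of [3, Theorem IV.2] says that
$$\rho\triangleq\frac{c}{b(d^*-1)}$$
is less than one. We show that $\rho$ is the threshold on $p$.

**Theorem III.1.** *Fix $a>0$ and $p\in(0,1]$.*

*(a) The estimator succeeds on every geometric tree with $c/(b(d^*-1))<p$.*

*(b) For every $\rho>p$ and all sufficiently large $d^*$, there is a geometric tree with exponent $a$, root degree $d^*$ and $c/(b(d^*-1))=\rho$ on which the estimator fails linearly.*

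Taking $p<\rho<1$ in (b) gives a counterexample to [3, Theorem IV.2]. On that tree the detection probability tends to one under full observation, by (a), and to zero at sampling probability $p$.

*Proof.* (a) We have $Z(R)\le Y(R)\le V(R)$. By (1) and the law of large numbers, every branch has weight at least $pb$ and at most $c$. Apply Proposition II.3(a).

(b) Choose $\eta\in(0,1)$ with $(1-\eta)\rho>p+\eta$, and let $c_0$ be as in Lemma III.3 below. Lemma III.2 provides $c\ge c_0$, $b_0>0$, and a funneled $(b_0,c)$-geometric branch $T_1$ of weight at least $(1-\eta)c$.

Put $b=c/(\rho(d^*-1))$. For large $d^*$ we have $b\le\min\{b_0,8^{-a}\}$. Let $T_2,\dots,T_{d^*}$ be copies of the branch given by Lemma III.3 for this $b$. Then all branches are $(b,c)$-geometric, and
$$(1-\eta)c=(1-\eta)\rho\,(d^*-1)b>(d^*-1)(p+\eta)b .$$
Apply Proposition II.3(b). ∎

The definition of a geometric tree in [2] constrains only the spheres about the roots of the branches. Part (a) uses nothing more, so the theorem holds under that definition too.

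The first lemma gives a branch that has nearly the largest permitted volume and is almost entirely recovered by filling in.

**Lemma III.2.** *For all $p\in(0,1]$, $\eta\in(0,1)$ and $c_0>0$, there are $c\ge c_0$, $b_0>0$ and a funneled $(b_0,c)$-geometric branch of weight at least $(1-\eta)c$.*

*Proof.* We choose positive integers $s,\lambda,M$ at the end, with $2^M\ge s$. For each $r\ge1$, attach $\lfloor\lambda r^a/s\rfloor$ pendant paths, each of $s$ new nodes, to the nodes of $U$ at depth $r$, as evenly as possible. Call the result $\widehat U$. The *foot* of a node of $\widehat U$ is the nearest node of $U$.

The tree $\widehat U$ has at most $(C_0+\lambda)r^a$ nodes at depth $r\ge1$. Each node of $U$ receives at most $\lceil6^a\lambda/s\rceil$ paths. Two nodes at distance $r$ have feet at a distance between $r-2s$ and $r$. Therefore $n_{\widehat U}(v,r)\le C_1r^a$ for all $v$ and $r\ge1$, where $C_1$ depends only on $a,s,\lambda$.

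Let $F_k\subset\widehat U$ consist of $S_k$ and the paths attached to it. It contains all paths attached at depth at most $2^k$. Now take a fresh copy of $U$, the *backbone*. For every $m\ge0$, glue the root of a copy of $F_{m+M}$ to its spine node $z_{2^m}$. We call this copy *tooth $m$*; its height is at most $2^{m+M+2}$. Let $H$ be the resulting branch. A node that does not descend from $z_{2^j}$ lies in the backbone's $S_j$ or in a tooth $m<j$. Its depth is at most $2^{j+M+2}$, so $H$ is funneled.

*Upper bound on spheres.* Fix $v\in H$ and $r\ge1$. The backbone contributes at most $C_0r^a$ to $n_H(v,r)$. The tooth containing $v$, if there is one, contributes at most $C_1r^a$. Any other tooth $m$ is entered through its root. Its non-root nodes contribute at most
$$(C_0+\lambda)\min\{r,2^{m+M+2}\}^a ,$$
and they contribute nothing unless $z_{2^m}$ is at distance less than $r$ from $v$.

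At most two teeth with $2^m\ge r$ meet this last condition, since their roots must be less than $2r$ apart. At most $M+2$ teeth satisfy $2^m<r\le2^{m+M+2}$. The bounds for the remaining teeth form a geometric series. Thus $n_H(v,r)\le cr^a$ with
$$c=C_0+C_1+(C_0+\lambda)\Big(M+4+\frac1{1-2^{-a}}\Big). \tag{4}$$

*Lower bound on spheres.* If $v$ is in the backbone, then $n_H(v,r)\ge(r/6)^a$. Suppose that $v$ is in tooth $m$. If $r>2^{m+M+3}$, then $v$ is within distance $r/2$ of the backbone, which supplies at least $(r/12)^a$ nodes.

Now let $r\le2^{m+M+3}$. For each $i\le m$, the ray from the foot of $v$ runs along an $i$-chain, made of $i$-cells of the tooth followed by the spine $i$-cells beyond $z_{2^m}$. Lemma II.4 gives $n_H(v,r)\ge2^{ai}$ whenever $i\le m$ and $r\ge3\cdot2^i+s$. The largest such $i$ satisfies $2^i\ge r/\max\{2^{M+3},s+6\}$. If there is no such $i$, then $r<s+3$, and we use $n_H(v,r)\ge1$. In all cases $n_H(v,r)\ge b_0r^a$, with $b_0>0$ depending only on $a,s,M$.

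*Weight.* Fix $\xi\in(0,1)$. For large $R$, at least $M-\log_2(1/\xi)-1$ teeth satisfy $2^{-M}R\le2^m\le\xi R$. Each of them contains at least $(1-o(1))(\lambda/s)((1-\xi)R)^D/D$ pendant paths that lie entirely at depth at most $R$ in $H$. Such a path contributes to $Y(R)$ all its nodes down to the deepest marked one. These contributions are independent and identically distributed, with mean
$$\sum_{i=1}^s\big(1-(1-p)^i\big)\ge s-1/p .$$
By the law of large numbers, $H$ has weight at least
$$\big(M-\log_2(1/\xi)-1\big)\,\lambda\,(1-\xi)^D\Big(1-\frac1{ps}\Big), \tag{5}$$
provided these factors are positive.

As $M\to\infty$, we have $c\to\infty$, and the ratio of (5) to (4) tends to
$$\frac{\lambda}{C_0+\lambda}(1-\xi)^D\Big(1-\frac1{ps}\Big).$$
Choose $\xi,s,\lambda$ so that this exceeds $1-\eta$, and then take $M$ large. ∎

The second lemma gives a branch that has nearly the smallest permitted volume and gains almost nothing from filling in.

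**Lemma III.3.** *For every $\eta\in(0,1)$ there is $c_0=c_0(a,\eta)$ with the following property. For every $0<b\le8^{-a}$, there is a $(b,c_0)$-geometric branch whose weight is at most $(p+\eta)b$ for every $p\in(0,1]$.*

*Proof.* Put $K=\max\{3,\lceil(2/(\eta b))^{1/a}\rceil\}$, so that
$$2K^{-a}\le\eta b,\qquad bK^a\lesssim1/\eta. \tag{6}$$
Let $U_K\subset U$ be the union of the spine $0$-cells from $z_0$ to $z_K$ and, for each $j\ge0$, the $K$ spine $j$-cells from $z_{K2^j}$ to $z_{K2^{j+1}}$. We call these cells *links*. They are joined in series, and their orders are nondecreasing.

The number $\ell(r)$ of nodes of $U_K$ at depth $r$ satisfies
$$\max\{1,(r/(4K))^a\}\le\ell(r)\le1+2(r/K)^a. \tag{7}$$
For $r\le2K$ this holds because $\ell(r)=1$. Suppose that $K2^j<r\le K2^{j+1}$ with $j\ge1$. All nodes of $U_K$ at depth $r$ lie in spine $j$-cells of $U$, so (3) gives $\ell(r)\le w_j$. The chain of spine $(j-1)$-cells starting at $z_{K2^{j-1}}$ lies in $U_K$, so Lemma II.4 gives $\ell(r)\ge w_{j-1}$. This proves (7).

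For each $r\ge0$, attach $\lceil b(r+2)^a\rceil$ new leaves to the nodes of $U_K$ at depth $r$, as evenly as possible. Call the result $L$. By (6) and (7), each node receives $\lesssim1/\eta$ leaves. Since $U_K\subset U$, it follows that $n_L(v,r)\le c_0r^a$, with $c_0$ depending only on $a$ and $\eta$.

*Lower bound on spheres.* Let $v'$ be the node of $U_K$ nearest to $v$. Suppose that the first edge of the ray from $v'$ lies in a link of order $j$, whose deeper pole is $z_x$. The distance $e$ from $v$ to $z_x$ satisfies $e\le2^{j+1}\le x+1$.

Every node of $L$ at depth at least $x+2^{j+1}$ descends from $z_x$. If $r\ge2^{j+2}$, all nodes at depth $x+r-e$ are therefore at distance $r$ from $v$. The new leaves among them number at least $b(x+r-e+1)^a\ge br^a$.

If $4\le r<2^{j+2}$, choose $i<j$ with $2^{i+2}\le r<2^{i+3}$. The ray from $v'$ runs along an $i$-chain inside $U_K$, and $r-1\ge3\cdot2^i$. Lemma II.4 gives $n_L(v,r)\ge2^{ai}\ge(r/8)^a\ge br^a$. If $r<4$, then $n_L(v,r)\ge1\ge br^a$.

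*Weight.* A node counted by $Y(R)$ either belongs to $U_K$ or is a marked new leaf. By (7) and the law of large numbers, the weight is at most $2K^{-a}+pb$. By (6), this is at most $(p+\eta)b$. ∎

## IV. Threshold on the source degree

Theorem III.1 shows that, for fixed $p$ and $\kappa=c/b\to\infty$, the degree needed to guarantee success is asymptotic to $\kappa/p$. We now allow $p$ to be small in terms of $\kappa$. The order of the required degree stops growing when $p$ reaches $\kappa^{-1/D}$.

**Theorem IV.1.** *There is a constant $A=A(a)\ge1$ such that the following hold.*

*(a) On every geometric tree with $c/b=\kappa$ and $d^*\ge A\kappa^{1+1/D}$, the estimator succeeds for every $p=p(t)$ with $pt^D\to\infty$.*

*(b) Let $\kappa\ge A$, let $p\in(0,1]$ be fixed, and let*
$$3\le d^*\le A^{-1}\kappa\min\{1/p,\ \kappa^{1/D}\}.$$
*There is a geometric tree with exponent $a$, root degree $d^*$ and $c/b=\kappa$ on which the estimator fails linearly.*

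The condition on $p(t)$ in (a) cannot be weakened. If $pt^D$ stays bounded along a sequence of times, then with probability bounded away from zero there are no reports at those times.

*Proof.* For a branch, let $B^-(r)$ and $B^+(r)$ be the smallest and largest numbers of nodes in a ball of radius $r$. Lemma IV.2 below shows that $b\le1$. It also shows that, if $pR^D\to\infty$ and $h=o(R)$ is a positive integer, then whp
$$Y(R)\lesssim hpV(R)\quad\text{if } B^-(h-1)\gtrsim1/p, \tag{8}$$
$$Y(R)\gtrsim hpV(R)\quad\text{if } B^+(4h-4)-1\le1/(2p). \tag{9}$$

(a) First take $h=\lceil(pb)^{-1/D}\rceil$. Since $b\le1$, we have $h\le2(pb)^{-1/D}$ and
$$B^-(h-1)\ge1+b(h-1)^D/D\gtrsim bh^D\ge1/p,$$
so (8) applies. Next take $h=1+\lfloor(2pc)^{-1/D}/4\rfloor$. Then $B^+(4h-4)-1\le c(4h-4)^D\le1/(2p)$, so (9) applies. Both choices of $h$ are $o(t)$. By (1) and (2) with $\eta=1/2$, whp
$$pb\,(pc)^{-1/D}t^D\lesssim T_i^p(t)\lesssim pc\,(pb)^{-1/D}t^D\quad\text{for all } i.$$
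The ratio of the two sides is $\kappa^{1+1/D}$. For large $A$, each $T_i^p(t)$ is therefore less than the sum of the others, and Proposition II.2 applies.

(b) We build one branch that is thin at small scales and thick at large scales, and another with the opposite behavior. Put
$$\theta=\frac{\kappa}{6^aC_0},\qquad\gamma=\min\{1/p,\theta\},\qquad\beta=\gamma/\theta .$$
For $A\ge6^aC_0$ we have $\beta\le1\le\gamma$. Choose an integer $J$ with $2^J\ge13/p$. Let $f_0=g_0=1$. For $j\ge1$, let $f_j$ and $g_j$ be, respectively,
$$\max\big\{1,\ 2^{aj}\min\{\gamma,\ \beta2^{\max(j-J,0)}\}\big\}\quad\text{and}\quad\max\big\{\gamma2^{a\min(j,J)},\ \beta2^{aj}\big\},$$
rounded up to powers of two. Both sequences are admissible and lie between $\beta2^{aj}$ and $2\gamma2^{aj}$. By Lemma II.5, $\mathcal T(f)$ and $\mathcal T(g)$ are $(b,c)$-geometric with $b=6^{-a}\beta$ and $c=C_0\gamma$, so that $c/b=\kappa$. Let $T_1=\mathcal T(f)$, and let the other branches be copies of $\mathcal T(g)$.

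For large $j$ we have $f_j\asymp\gamma2^{aj}$ and $g_j\asymp\beta2^{aj}$. Lemma II.5 thus gives, uniformly in $v$ and for all sufficiently large $r$,
$$n_{\mathcal T(f)}(v,r)\asymp\gamma r^a,\qquad n_{\mathcal T(g)}(v,r)\asymp\beta r^a. \tag{10}$$

In $\mathcal T(f)$, Lemma II.5(b) gives $B^+(r)-1\lesssim r+\beta r^D$ for $0\le r\le2^J$. Put $h_1=\min\{1/p,(p\beta)^{-1/D}\}$. If $\epsilon>0$ is small enough in terms of $a$, then $h=1+\lfloor\epsilon h_1\rfloor$ meets the condition in (9). By (10), $T_1$ has weight $\gtrsim h_1p\gamma$.

In $\mathcal T(g)$, Lemma II.5(a) gives $n(v,r)\ge\gamma(r/6)^a$ for $6\le r\le2^J$. Put $h_2=(p\gamma)^{-1/D}\in[1,1/p]$ and $h=\lceil12h_2\rceil\le2^J$. Then $B^-(h-1)\gtrsim\gamma h^D\ge1/p$. By (8) and (10), the other branches have weight $\lesssim h_2p\beta$.

If $\gamma=1/p$, then $h_2=1$ and $h_1=\min\{1/p,\theta^{1/D}\}$. Otherwise $\gamma=\theta<1/p$ and $\beta=1$, so $h_1/h_2=\theta^{1/D}$. In both cases the ratio of the two weight bounds is
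$$\gtrsim\theta\,h_1/h_2=\theta\min\{1/p,\theta^{1/D}\}\asymp\kappa\min\{1/p,\kappa^{1/D}\}.$$
For large $A$ this ratio exceeds $d^*-1$. Since $T_1$ is funneled, Proposition II.3(b) completes the proof. ∎

**Lemma IV.2.** *Every $(b,c)$-geometric branch has $b\le1$. Moreover, let $R\to\infty$, and let $p$ and the integer $h\ge1$ vary so that $pR^D\to\infty$ and $h=o(R)$. Then whp*
$$Y(R)\le3h\Big(p+\frac1{B^-(h-1)}\Big)V(R).$$
*If also $B^+(4h-4)-1\le1/(2p)$, then whp $Y(R)\ge hpV(R)/5$.*

*Proof.* The growth condition gives $V(R+2h)/V(R)\to1$, $V(h)/V(R)\to0$ and $pV(R)\to\infty$.

We begin with a packing argument. Call a node $u$ *tall* if it has a descendant $x_u$ at distance $h$. The ball of radius $h-1$ about $x_u$ consists of descendants of $u$ lying between $1$ and $2h-1$ levels below $u$. These balls are disjoint for distinct tall nodes whose depths are congruent modulo $2h$. Hence
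$$\#\{\text{tall nodes of depth at most } R\}\le\frac{2h\,V(R+2h)}{B^-(h-1)}. \tag{11}$$
Since $B^-(h-1)\ge b(h-1)^D/D$ and $D>1$, the right side is less than $V(R)$ for a large fixed $h$ and large $R$. So some node is not tall, and the branch has a leaf $v$. This gives $b\le n(v,1)=1$.

A node that is counted by $Y(R)$ and is not tall lies at most $h-1$ levels above a node counted by $Z(R)$. There are at most $hZ(R)$ such nodes, and whp $Z(R)\le2pV(R)$. Adding (11) gives the upper bound.

For the lower bound, let $m=(1-o(1))V(R)$ be the number of nodes with depth in $[h,R]$. Let $X$ count those that are marked and have no other marked node of the branch within distance $2h-2$. The upward paths of $h$ nodes starting at them are disjoint, so $Y(R)\ge hX$. A union bound gives $\mathbb EX\ge mp/2$. The indicators of two nodes at distance greater than $4h-4$ are independent, and any two distinct indicators have covariance at most $p^2$. Therefore
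$$\operatorname{Var}X\le mp+mp^2\big(B^+(4h-4)-1\big)\le3mp/2 .$$
Chebyshev's inequality gives $\mathbb P(X<mp/4)\le24/(mp)\to0$. ∎

Inequality (11) also locates the error in the proof of [3, Theorem IV.2]. That proof selects, for every node well inside the infected region, a descendant at distance $\Delta/2$, where $\Delta$ grows like a power of $\log t$. By (11), in every geometric tree only a fraction $O(\Delta^{-a})$ of these nodes have such a descendant.

The trees just constructed also show that more reports can do harm.

**Corollary IV.3.** *For every $a>0$ there is a geometric tree with $d^*>c/b+1$ on which the estimator succeeds for every fixed $p>1/2$, succeeds for every sufficiently small fixed $p>0$, and fails linearly for some $p$ in between.*

*Proof.* Take the tree built for Theorem IV.1(b) with sampling probability $1/(3A)$, a large integer $\kappa\ge(3A)^D$, and $d^*=2\kappa+1$. The estimator fails linearly at that probability. It succeeds for $p>1/2$ by Theorem III.1(a).

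Now keep the tree fixed and let $p$ be small. By (10), for large $r$ we have $B^\pm(r)\asymp\gamma r^D$ in $T_1$ and $B^\pm(r)\asymp\beta r^D$ in the other branches. Apply (8) and (9) with suitable $h\asymp(p\gamma)^{-1/D}$ in $T_1$ and $h\asymp(p\beta)^{-1/D}$ elsewhere. This gives upper and lower weight bounds of order $(p\gamma)^{a/D}$ for $T_1$ and $(p\beta)^{a/D}$ for the others. The ratio of the largest bound to the smallest is $\lesssim\kappa^{a/D}$, which is less than $d^*-1$ for large $\kappa$. Apply Proposition II.3(a). ∎

Finally, the conclusion intended in [3] can be recovered by counting only the reports. A *median* is a node whose deletion leaves no component with more than half of the reports. This is a standard majority rule, and a version of it is used for source detection in [10].

**Proposition IV.4.** *On a geometric tree with $d^*>c/b+1$, if $pt^D\to\infty$, then whp $v^*$ is the unique median.*

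*Proof.* By (1), the spreading estimate of Section II-A and Chebyshev's inequality, for every $\epsilon>0$, whp each branch has between $(b-\epsilon)pt^D/D$ and $(c+\epsilon)pt^D/D$ reports. For small $\epsilon$, each branch then has fewer than half of the reports, so $v^*$ is a median. Deleting any other node leaves more than half of the reports in the component of $v^*$. ∎

## V. Conclusions and future work

On geometric trees, filling in the paths between reports can move the rumor center a linear distance from the source, even when $p$ is close to one. The estimator is guaranteed to succeed when $p>c/(b(d^*-1))$, and this threshold is sharp for large source degrees. For large $c/b$, a guarantee for every $p>0$ requires a source degree of order $(c/b)^{(a+2)/(a+1)}$, and that order suffices.

Our counterexamples to [3] use large degrees, and we do not know the smallest $d^*$ that admits one. It also remains to find the exact constant in the degree threshold when $p$ is of order $(c/b)^{-1/(a+1)}$ or smaller.

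## References

[1] D. Shah and T. Zaman, "Rumors in a network: Who's the culprit?" *IEEE Transactions on Information Theory*, vol. 57, no. 8, pp. 5163–5181, 2011.

[2] D. Shah and T. Zaman, "Finding rumor sources on random trees," *Operations Research*, vol. 64, no. 3, pp. 736–755, 2016.

[3] N. Karamchandani and M. Franceschetti, "Rumor source detection under probabilistic sampling," in *Proceedings of the IEEE International Symposium on Information Theory*, 2013, pp. 2184–2188.

[4] I. Benjamini and O. Schramm, "Recurrence of distributional limits of finite planar graphs," *Electronic Journal of Probability*, vol. 6, 2001. arXiv:math/0011019.

[5] G. Kontogeorgiou and M. Winter, "(Random) trees of intermediate volume growth," arXiv:2212.01883, 2022.

[6] W. Luo, W. P. Tay, and M. Leng, "How to identify an infection source with limited observations," arXiv:1309.4161, 2013.

[7] K. Zhu and L. Ying, "A robust information source estimator with sparse observations," *Computational Social Networks*, vol. 1, 2014.

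[8] J. Khim and P.-L. Loh, "Confidence sets for the source of a diffusion in regular trees," arXiv:1510.05461, 2015.

[9] L. Addario-Berry, C. Fontaine, R. Khanfir, L.-R. Langevin, and S. Têtu, "Optimal root recovery for uniform attachment trees and $d$-regular growing trees," arXiv:2411.18614, 2024.

[10] M. Z. Rácz and J. Richey, "Rumor source detection with multiple observations under adaptive diffusions," arXiv:2006.11211, 2020.
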